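# Hidden Gomory Constraints in Sampled First-Order Dominance Models with Mixed-Integer Recourse and Heavy Tails

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask what a stochastic program with a first-order dominance constraint converges to when its scenarios are sampled and its benchmark is the shifted cost of a reference decision on the same scenarios. We assume complete mixed-integer linear recourse with nonnegative costs, a benchmark distribution without gaps, and a density on $\mathbb R^s$ comparable to $(1+\|t\|)^{-s-a}$. For all but countably many shifts, the lower and upper limits of the optimal values are almost surely the values of two explicit programs. The first has an additional Gomory-type constraint for every nonzero vertex of the dual polytope. The second also has one for every edge that misses the origin. The sampled model can therefore converge to a wrong value or oscillate forever. For a wider class of densities, a series criterion identifies the faces that matter. Keeping $K$ equally spaced benchmark quantiles out of $L$ restores consistency in probability if $K\to\infty$ and $K=o(L^{a/(a+1)})$, and this order is sharp.

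## 1 Introduction

Consider the random mixed-integer linear program
$$\min\{c^\top x+q^\top y:\ Tx+Wy=z,\ x\in X,\ y\in\mathbb Z_+^{\bar m}\times\mathbb R_+^{m'}\},$$
in which $x$ is fixed before $z\in\mathbb R^s$ is revealed and $y$ afterwards. The matrix $W$ is rational, $X\subset\mathbb R^m$ is nonempty and compact, and $z$ has distribution $\mu$. A decision $x$ causes the random cost
$$f(x,z):=c^\top x+\Phi(z-Tx),\qquad \Phi(t):=\min\{q^\top y:\ Wy=t,\ y\in\mathbb Z_+^{\bar m}\times\mathbb R_+^{m'}\}.$$
Put $D:=\{u:W^\top u\le q\}$. Throughout the paper we assume

(A1) (complete recourse) $W(\mathbb Z_+^{\bar m}\times\mathbb R_+^{m'})=\mathbb R^s$,

(A2) (nonnegative, unbounded costs) $q\ge0$ and $D\ne\{0\}$.

Then $D$ is a polytope containing $0$, and $\sigma(t):=\max_{u\in D}u^\top t$ is the value of the linear relaxation. Already (A1) and $D\neq\emptyset$ imply that the minimum defining $\Phi$ is attained, that $\Phi$ is lower semicontinuous, and that
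$$|\Phi(t)-\Phi(t')|\le\alpha\|t-t'\|+\beta \tag{1}$$
for suitable constants $\alpha,\beta$, see [1, 8]. Moreover, $\Phi$ is subadditive and $\Phi(0)=0$.

For random costs, $U\preceq_1V$ means $\mathbb P[U>\eta]\le\mathbb P[V>\eta]$ for all $\eta$. Gollmer, Neise and Schultz [8] introduced the problem of minimizing a function $g:\mathbb R^m\to\mathbb R$, here assumed lower semicontinuous, over all $x\in X$ with $f(x,z)\preceq_1d$. In their computations, the benchmark $d$ comes from the costs of a reference decision $\hat x$ on the data scenarios, which are clustered and then raised. We study the plainest version of this construction, $d=f(\hat x,z)+\delta$ with an allowance $\delta\in\mathbb R$. After translating $x$ and $z$ we may assume $\hat x=0$, so that $d=\Phi(z)+\delta$.

The smallest allowance that makes $x$ acceptable is
$$\rho(x):=\min\{\delta:\ f(x,z)\preceq_1\Phi(z)+\delta\}.$$
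It is the supremum of Doksum's shift function [7], and it is finite by (1). The model reads
$$\varphi(\delta):=\inf\{g(x):\ x\in X,\ \rho(x)\le\delta\},\qquad\inf\emptyset:=+\infty. \tag{2}$$

Let $z_1,z_2,\dots$ be independent copies of $z$. Replace $\mu$ by the empirical measure of $z_1,\dots,z_L$ on both sides of the dominance relation, and denote the resulting quantities by $\rho_L$ and $\varphi_L$. This is a finite model of the kind solved in [8], and the closedness results there give $\liminf_L\varphi_L\ge\varphi$. Does $\varphi_L$ converge to $\varphi$, and if not, what does it converge to?

Our answer concerns distributions with a positive density $p$ such that, for some constant $C_0$,

(H) (exponential or heavier tails) $p(t')\le C_0\,p(t)$ whenever $\|t-t'\|\le1$,

or, more specially,

(P) (polynomial tails) $C_0^{-1}\le p(t)(1+\|t\|)^{s+a}\le C_0$ for all $t$, with some $a>0$.

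Multivariate Student distributions satisfy (P). Products of Laplace, logistic or Student densities satisfy (H). For upper estimates we also need

(A3) (no gaps) $\displaystyle\inf_{\eta\ge0}\frac{\mu[\eta<\Phi\le\eta+\varepsilon]}{\mu[\eta<\sigma\le\eta+1]}>0$ for every $\varepsilon>0$.

Under (H), this holds for instance if every row has continuous slack and surplus variables (Proposition 2.3).

For a nonempty face $F$ of $D$, let $J(F):=\{j:\ u^\top W_j=q_j\ \forall u\in F\}$, where $W_j$ is the $j$-th column of $W$. Let $\Phi_F$ arise from $\Phi$ by dropping the sign constraints on $y_j$, $j\in J(F)$, and keeping integrality. Put
$$\gamma_F(x):=c^\top x+\Phi_F(-Tx).$$
The constraint $\gamma_F(x)\le\delta$ is a deterministic mixed-integer linear system.

We prove the following under (A1)–(A3) and (P), for all but countably many $\delta$. Almost surely, $\liminf_L\varphi_L(\delta)$ is the value of (2) with these constraints added for all nonzero *vertices* of $D$. For $\limsup_L\varphi_L(\delta)$ one must also add those for the *edges* not containing $0$. The same faces appear for every $a$, however large.

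The underlying mechanism is that, by (1), the costs of two decisions differ by a bounded amount. A scenario whose cost is far from all others therefore has the same rank under both decisions. On that scenario, dominance turns into a direct comparison of costs.

Stability of first-order dominance constraints was studied by Dentcheva, Henrion and Ruszczyński [5], with thresholds in a compact interval, and by Claus and Schultz [3] for linear recourse. Their continuity results rest on regularity conditions for the constraints. Empirical approximation for dominance of second and higher order is treated in [6, 13, 14]. It is known that the tails cause difficulties, see [4, 14], and the usual response is to restrict or relax the constraint. We know of no earlier result that identifies the limits of the unrestricted first-order model.

Two of our tools have close relatives. For a nondegenerate vertex, $\Phi_F$ is Gomory's relaxation [9]. For other faces it is an extended group relaxation in the sense of Wolsey [17], see also [12]. Romeijnders, Schultz, van der Vlerk and Klein Haneveld [15] used the vertex relaxations to describe mixed-integer recourse functions asymptotically. On the probabilistic side, the closest work is the series criterion of Grübel and Hitczenko [10] for gaps in a single discrete sample.

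Section 2 relates cost differences to the faces of $D$. Section 3 determines the limits of the sampled model. Section 4 finds the number of benchmark scenarios that a sample can support, and Section 5 gives two examples.

## 2 Structure of the Recourse Costs

For a face $F$, let $N_F$ be the cone and $\Lambda_F$ the additive monoid generated by the columns $W_j$, $j\in J(F)$. Then $N_F$ is the normal cone of $D$ at $F$. It has dimension $s-\dim F$, and $\sigma(t)=u^\top t$ for $t\in N_F$, $u\in F$. The cones belonging to vertices cover $\mathbb R^s$. The definitions give
$$\Phi(\lambda)=\sigma(\lambda),\qquad\Phi_F(\lambda+v)=\sigma(\lambda)+\Phi_F(v)\qquad\forall\lambda\in\Lambda_F,\ v\in\mathbb R^s. \tag{3}$$
Rounding down coefficients yields, for each $t\in N_F$, some $\lambda\in\Lambda_F$ with
$$\|t-\lambda\|\le\textstyle\sum_j\|W_j\|,\qquad0\le\sigma(t)-\sigma(\lambda)\le\|q\|_1. \tag{4}$$
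By (1), (3) and (4), there is a constant $\beta_0$ such that
$$0\le\sigma\le\Phi\le\sigma+\beta_0. \tag{5}$$
Splitting the free variables shows that $\Phi_F$ is a value function with complete recourse and dual feasible set $F\neq\emptyset$. Hence it is finite and lower semicontinuous, and its minimum is attained.

**Proposition 2.1** *Assume (A1) and (A2), and let $x\in\mathbb R^m$.*

*(i) There is $r>0$ such that every $t\in\mathbb R^s$ admits a face $F$ with $\operatorname{dist}(t,N_F)\le r$ and $f(x,t)-\Phi(t)\le\gamma_F(x)$.*

*(ii) If $\gamma_F(x)>\delta$, there are a bounded neighbourhood $O$ of $x$ and an open ball $B\subset\mathbb R^s$ such that $f(x',t)-\Phi(t)>\delta$ for all $x'\in O$ and $t\in\Lambda_F+B$.*

**Proof:** (i) Suppose that, for each $n$, the assertion with $r=n$ fails at a point $t_n$. Let $y^n$ be optimal for $\Phi(t_n)$. Pass to a subsequence along which one vertex $u$ attains $\sigma(t_n)$, and each component of $y^n$ either stays bounded or tends to infinity. Let $J$ index the divergent components. By (5),
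$$\sum_j(q_j-u^\top W_j)\,y^n_j=\Phi(t_n)-\sigma(t_n)\le\beta_0.$$
All terms are nonnegative, so $u^\top W_j=q_j$ for $j\in J$. Thus $F:=\{u'\in D:\ u'^\top W_j=q_j\ \forall j\in J\}$ is a nonempty face, and $\operatorname{dist}(t_n,N_F)$ is bounded.

Let $\mathbf 1_J$ be the indicator vector of $J$. Then $F$ is the set of dual optimal solutions of $\min\{q^\top v:Wv=W\mathbf 1_J,\ v\ge0\}$. By strict complementarity [16], this program has a solution $v$ with support exactly $J(F)$. Since $W$ is rational, there is also a rational feasible $v$ with this support. Because $u\in F$, it satisfies $q^\top v=u^\top Wv=q^\top\mathbf 1_J$.

Let $w$ be optimal for $\Phi_F(-Tx)$. Choose a positive integer $M$ such that $Mv$ is integral and $w+Mv\ge0$. For large $n$, the vector $y^n+w+M(v-\mathbf 1_J)$ is nonnegative, and hence feasible for $\Phi(t_n-Tx)$. Its cost is $\Phi(t_n)+\Phi_F(-Tx)$. Therefore $f(x,t_n)-\Phi(t_n)\le\gamma_F(x)$, a contradiction.

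(ii) By (3), $\Phi\ge\Phi_F$ and subadditivity, every $\lambda\in\Lambda_F$ satisfies
$$f(x',\lambda+v)-\Phi(\lambda+v)\ge c^\top x'+\Phi_F(v-Tx')-\Phi(v).$$
The continuous columns span $\mathbb R^s$, since otherwise (A1) would express $\mathbb R^s$ as a countable union of null sets. Their combinations with small positive coefficients thus form an open set on which $\|v\|$ and $\Phi(v)$ are as small as we wish. Take $B$ in this set and use the lower semicontinuity of $\Phi_F$ at $-Tx$. □

Next we measure how much of each cost level lies near $N_F$. Let $B_r$ be the open ball of radius $r$ about $0$. For $\eta>0$ put
$$E(\eta):=\{t:\sigma(t)=\eta\},\qquad E_F(\eta):=E(\eta)\cap N_F,$$
$$h(\eta):=\mu[E(\eta)+B_1],\qquad h_F(\eta):=\mu[E_F(\eta)+B_1].$$
The set $E_F(\eta)$ is empty exactly if $q_j=0$ for all $j\in J(F)$, that is, if $0\in F$. We call $F$ *recurrent* if
$$\sum_{k=1}^\infty\frac{h_F(k)}{h(k)}=\infty. \tag{6}$$
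Since $h$ is at most the sum of the $h_F$ over all vertices, some nonzero vertex is recurrent.

Constants implied by $\lesssim$, $\gtrsim$, $\asymp$ and $O(\cdot)$ may depend on the model and on quantities fixed beforehand. They never depend on cost levels, ranks or the sample size.

**Proposition 2.2** *Assume (A1), (A2) and (H). Fix $r>0$, a face $F$ and an open ball $B$. The following hold for all large $\eta$.*

*(i) $h(\eta')\asymp h(\eta)$ and $h_F(\eta')\asymp h_F(\eta)$ whenever $|\eta'-\eta|\le r$.*

*(ii) $\mu[|\Phi-\eta|\le r]\lesssim h(\eta)\asymp\mu[\eta<\sigma\le\eta+1]$, and $\mu[|\Phi-\eta|\le r,\ \operatorname{dist}(\cdot,N_F)\le r]\lesssim h_F(\eta)$.*

*(iii) The set $G_\eta:=\{\lambda\in\Lambda_F:|\sigma(\lambda)-\eta|\le\|q\|_1\}+B$ satisfies $\mu[G_\eta]\asymp h_F(\eta)$.*

*(iv) Under (P) we have $\mu[\Phi>\eta]\asymp\eta^{-a}$ and $h(\eta)\asymp\eta^{-a-1}$. If $0\notin F$, then $h_F(\eta)\asymp\eta^{-a-1-\dim F}$. In particular, the recurrent faces are the vertices and edges not containing $0$.*

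**Proof:** For fixed $0<r'\le r''$ we have, uniformly in $E\subseteq\mathbb R^s$,
$$\mu[E+B_{r''}]\lesssim\mu[E+B_{r'}]. \tag{7}$$
Indeed, take a maximal $2r'$-separated subset of $E$. The balls of radius $r'$ about its points are disjoint, and those of radius $r''+2r'$ cover $E+B_{r''}$. By (H), concentric balls with these two radii have comparable measure.

We use (7) in two ways. If a set $Y$ lies within bounded distance of $E$, then $\mu[Y]\lesssim\mu[E+B_1]$. If $Y$ contains a ball of fixed radius within bounded distance of each point of $E$, then $\mu[Y]\gtrsim\mu[E+B_1]$.

By Hoffman's theorem [11], the nonempty solution sets of a linear system are Lipschitz continuous in the right-hand side, in Hausdorff distance. So for $0\notin F$ and $\eta,\eta'>0$, the Hausdorff distance of $E_F(\eta)$ and $E_F(\eta')$ is $O(|\eta-\eta'|)$. Taking the union over the nonzero vertices gives the same for $E(\eta)$ and $E(\eta')$. This proves (i).

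Together with (5) and the Lipschitz continuity of $\sigma$, it also shows that the sets in (ii) and (iii) lie within bounded distance of $E(\eta)$ or $E_F(\eta)$, respectively. If $0\in F$, those involving $F$ are empty for large $\eta$. This gives the upper estimates. For the lower ones, $\{\eta<\sigma\le\eta+1\}$ contains balls of fixed radius about the points of $E(\eta+\frac12)$. By (4), $G_\eta$ contains a translate of $B$ near each point of $E_F(\eta)$.

For (iv), let $0\notin F$. Then $E_F(\eta)=\eta E_F(1)$, where $E_F(1)$ is a polyhedron of dimension $n=s-1-\dim F$ whose affine hull misses $0$. Integrating over a neighbourhood of the affine hull of $E_F(\eta)$ gives
$$h_F(\eta)\lesssim\int_{\mathbb R^n}(\eta+\|w\|)^{-s-a}\,dw\asymp\eta^{n-s-a}.$$
Dilating a bounded $n$-dimensional piece of $E_F(1)$ gives the reverse estimate. The vertex case yields the claim on $h$. Finally, $\{\Phi>\eta\}$ contains $\eta\{\sigma>1\}$ and consists of points with $\|t\|\gtrsim\eta$, so its measure is of order $\eta^{-a}$. □

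**Proposition 2.3** *Assume (A1) and (A2), and let $Q$ be the cone generated by the continuous columns of $W$. Then (A3) holds in each of the following cases:*

*(a) (H) holds and $Q=\mathbb R^s$;*

*(b) (P) holds and $\pm e\in Q$ for some unit vector $e$ with $\sigma(e)>0$.*

**Proof:** Let $0<\varepsilon\le1$. A vector $e$ as in (b) exists in both cases. By subadditivity, $\Phi$ has a common Lipschitz constant $\ell$ on all lines parallel to $e$. Moreover, $\Phi(w+\tau e)\ge\tau\sigma(e)-\sigma(-w)$ for $\tau\ge0$.

Hence, if $\Phi(w)\le\eta+\varepsilon/2$, the ray $w+\mathbb R_+e$ meets $\{\eta<\Phi\le\eta+\varepsilon\}$ in a set of length at least $\varepsilon/(2\ell)$. This set lies within distance $O(1+\eta+\|w\|)$ of the origin. Let $w$ range over a ball on which $\Phi<\varepsilon/2$, as in the proof of Proposition 2.1(ii). Fubini's theorem then gives (A3) on every bounded range of $\eta$.

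Now let $\eta$ be large. In case (b), all $w\perp e$ with $\|w\|\le\kappa\eta$ satisfy $\Phi(w)\le\eta$, for a small fixed $\kappa>0$. So $\mu[\eta<\Phi\le\eta+\varepsilon]\gtrsim\eta^{s-1}\eta^{-s-a}\asymp h(\eta)$.

In case (a), $\Phi$ is Lipschitz continuous on $\mathbb R^s$. Within bounded distance of any point of $E(\eta)$ there are points of $E(\eta-\beta_0)$ and of $E(\eta+1)$. By (5), the segment joining them contains a point where $\Phi=\eta+\varepsilon/2$. A ball of fixed radius about it lies in $\{\eta<\Phi\le\eta+\varepsilon\}$. By (7), this set again has measure $\gtrsim h(\eta)$. In both cases Proposition 2.2(ii) finishes the proof. □

Case (b) allows $\Phi$ to be discontinuous. It applies as soon as one row has continuous slack and surplus variables and its right-hand side is not free of charge in the linear relaxation.

## 3 Limit Behaviour

Let $U_{(1)}(x)\ge\dots\ge U_{(L)}(x)$ and $V_{(1)}\ge\dots\ge V_{(L)}$ be the ordered values of $f(x,z_j)$ and $\Phi(z_j)$, $j\le L$. Then
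$$\rho_L(x)=\max_{1\le l\le L}\big(U_{(l)}(x)-V_{(l)}\big).$$
We first describe two ways in which a sample rejects a whole neighbourhood of decisions.

**Proposition 3.1** *Assume (A1) and (A2).*

*(i) Let $\rho(x)>\delta$. There are a neighbourhood $O$ of $x$ and $\kappa>0$ such that, almost surely for all large $L$, at least $\kappa L$ consecutive ranks $l$ satisfy*
$$U_{(l)}(x')>V_{(l)}+\delta\qquad\forall x'\in O. \tag{8}$$

*(ii) Assume (H), and let $\gamma_F(x)>\delta$ with $0\notin F$. Take $O$ and $B$ from Proposition 2.1(ii), and $G_k$ from Proposition 2.2(iii). Fix a sufficiently large integer $n_0$ and consider the disjoint windows*
$$H_k:=\{t:\ k-n_0/2<\Phi(t)\le k+n_0/2\},\qquad k\in n_0\mathbb N.$$
*For large $k$ we have $G_k\subseteq H_k$, $\mu[G_k]\asymp h_F(k)$ and $\mu[H_k]\asymp h(k)$. If a sample point lies in $G_k$ and is the only one of $z_1,\dots,z_L$ in $H_k$, then (8) holds at its rank $l$.*

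We call a sample point as in (ii) a *witness* in $H_k$. From now on, window indices are large multiples of $n_0$.

**Proof:** (i) There is $\eta$ with $\mu[f(x,\cdot)>\eta+\delta]>\mu[\Phi>\eta]$. For a closed ball $O$ about $x$ put $f_O:=\min_{x'\in O}f(x',\cdot)$. By lower semicontinuity, $f_O$ increases to $f(x,\cdot)$ as the radius shrinks. So the strict inequality persists for some $f_O$. Every $l$ with
$$\#\{j\le L:\Phi(z_j)>\eta\}<l\le\#\{j\le L:f_O(z_j)>\eta+\delta\}$$
satisfies (8), and the strong law of large numbers gives the claim.

(ii) By (1), there is $b$ with $|f(x',t)-\Phi(t)|\le b$ for all $x'\in O$ and all $t$. By (5), there is $r_1$ with $|\Phi-k|\le r_1$ on $G_k$. Take $n_0/2>r_1+2b+\beta_0+1$. The estimates of the measures follow from (5) and Proposition 2.2.

The value of $\Phi$ at a witness differs from its value at every other sample point by more than $2b$. The witness therefore has the same rank under $\Phi$ and under $f(x',\cdot)$. Now Proposition 2.1(ii) gives (8). □

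For upper estimates, fix $x$, $\delta\ge\rho(x)$ and $\varepsilon>0$, and put
$$A^+(\eta):=\{\Phi\le\eta,\ f(x,\cdot)>\eta+\delta+\varepsilon\},\qquad A^-(\eta):=\{\Phi>\eta,\ f(x,\cdot)\le\eta+\delta+\varepsilon\}.$$
Let $p^\pm(\eta)$ be their probabilities. Since $\delta\ge\rho(x)$,
$$p^-(\eta)-p^+(\eta)=\mu[\Phi>\eta]-\mu[f(x,\cdot)>\eta+\delta+\varepsilon]\ge\mu[\eta<\Phi\le\eta+\varepsilon]. \tag{9}$$
On both sets $|\Phi-\eta|$ is bounded uniformly in $\eta$, and on $A^+(\eta)$ we have $f(x,\cdot)-\Phi>\delta$. Under (A3) and (H), Propositions 2.1(i) and 2.2(ii) therefore give, for large $\eta$,
$$p^+(\eta)\lesssim\sum_{F:\,\gamma_F(x)>\delta}h_F(\eta),\qquad p^-(\eta)\asymp p^-(\eta)-p^+(\eta)\asymp h(\eta). \tag{10}$$
As a function of $L$, the difference
$$S_L(\eta):=\#\{j\le L:f(x,z_j)>\eta+\delta+\varepsilon\}-\#\{j\le L:\Phi(z_j)>\eta\}$$
is a random walk. Its steps are $+1$ on $A^+(\eta)$, $-1$ on $A^-(\eta)$, and $0$ elsewhere.

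**Proposition 3.2** *Assume (A1) and (A2), and let $x,\delta,\varepsilon$ be as above. For each rank $l$ and $i=\lceil V_{(l)}/\varepsilon\rceil$,*
$$S_L(i\varepsilon)\le0\quad\Longrightarrow\quad U_{(l)}(x)\le V_{(l)}+\delta+2\varepsilon. \tag{11}$$
*If $p^+(i\varepsilon)<p^-(i\varepsilon)$ for all $i\ge0$ and $\sum_ip^+(i\varepsilon)/p^-(i\varepsilon)<\infty$, then almost surely $\rho_L(x)\le\delta+2\varepsilon$ for all large $L$.*

**Proof:** At most $l-1$ values $\Phi(z_j)$ exceed $i\varepsilon$. If $S_L(i\varepsilon)\le0$, then at most $l-1$ values $f(x,z_j)$ exceed $i\varepsilon+\delta+\varepsilon$. This is (11).

By the gambler's ruin formula, the $i$-th walk ever becomes positive with probability $p^+(i\varepsilon)/p^-(i\varepsilon)$. By the Borel–Cantelli lemma, only finitely many walks do so. Each of them has negative drift and is eventually negative. Now apply (11). □

**Proposition 3.3** *Assume (A1)–(A3) and (H). For every $x$, almost surely,*
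$$\limsup_{L\to\infty}\rho_L(x)=\max\Big\{\rho(x),\ \max_{F\text{ recurrent}}\gamma_F(x)\Big\}.$$

**Proof:** First let $\delta$ equal the right-hand side. Then no face in the sum in (10) is recurrent. By (9), (10), (A3) and Proposition 2.2(i), Proposition 3.2 applies for every $\varepsilon>0$. This proves "$\le$".

Proposition 3.1(i) gives $\liminf_L\rho_L(x)\ge\rho(x)$. Now let $F$ be recurrent and $\delta<\gamma_F(x)$. For each window $H_k$, consider the first point of the infinite sample that falls into it. As the windows are disjoint, these points are independent with distributions $\mu[\,\cdot\mid H_k]$.

By (6) and Propositions 2.2(i) and 3.1(ii), the series $\sum_k\mu[G_k]/\mu[H_k]$ diverges. By the second Borel–Cantelli lemma, infinitely many of the first points lie in their sets $G_k$. Each of these is a witness at the moment of its arrival. Hence $\rho_L(x)>\delta$ infinitely often. □

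For Gaussian data and Lipschitz continuous costs, no additional constraint appears.

**Corollary 3.4** *Assume (A1) and (A2). Let $\Phi$ be Lipschitz continuous and $\mu$ a nondegenerate Gaussian distribution. Then $\rho_L(x)\to\rho(x)$ almost surely, for every $x$.*

**Proof:** Take $\delta=\rho(x)$. As $\Phi$ is continuous with range $[0,\infty)$, the right-hand side of (9) is positive for $\eta\ge0$. Combining (9) with $p^+(\eta)\le\mu[\Phi>\eta+\varepsilon]$ gives
$$\frac{p^+(\eta)}{p^-(\eta)}\le\frac{\mu[\Phi>\eta+\varepsilon]}{\mu[\Phi>\eta]}.$$
After an affine change of variables, $\mu$ is standard Gaussian and $\Phi$ has some Lipschitz constant $\ell$. For $\eta>0$ write $\mu[\Phi\le\eta]=\mathcal N(\xi(\eta))$, where $\mathcal N$ is the standard normal distribution function.

By the Gaussian isoperimetric inequality [2], the $r$-neighbourhood of a set of measure $\mathcal N(\xi)$ has measure at least $\mathcal N(\xi+r)$. Hence $\xi(\eta+\varepsilon)\ge\xi(\eta)+\varepsilon/\ell$. Since $1-\mathcal N(\xi+r)\le e^{-r\xi}(1-\mathcal N(\xi))$, the above ratio decays geometrically along $\eta=i\varepsilon$. Propositions 3.2 and 3.1(i) give the claim. □

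We come to the main result. For $j\in\{0,1\}$ put
$$\rho^j(x):=\max\Big\{\rho(x),\ \max_{0\notin F,\ \dim F\le j}\gamma_F(x)\Big\},\qquad\varphi^j(\delta):=\inf\{g(x):x\in X,\ \rho^j(x)\le\delta\}.$$
The functions $\varphi\le\varphi^0\le\varphi^1$ are nonincreasing. As maps into the extended real line, they are continuous outside a countable set.

**Proposition 3.5** *Assume (A1)–(A3) and (P). For every $x$, almost surely,*
$$\liminf_L\rho_L(x)=\rho^0(x),\qquad\limsup_L\rho_L(x)=\rho^1(x). \tag{12}$$
*For every $\delta$ at which $\varphi^0$ and $\varphi^1$ are continuous, almost surely,*
$$\liminf_L\varphi_L(\delta)=\varphi^0(\delta),\qquad\limsup_L\varphi_L(\delta)=\varphi^1(\delta). \tag{13}$$
*If the two values in (13) differ, then $\varphi_L(\delta)$ does not converge in probability either.*

**Proof:** The second identity in (12) follows from Propositions 3.3 and 2.2(iv). Put $R:=L^{1/(a+1)}$. A window with index $k\asymp R$ has measure $\asymp1/L$.

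*Step 1 (vertices act eventually).* Let $F\ne\{0\}$ be a vertex with $\gamma_F(x)>\delta$. We show that almost surely there is a witness for all large $L$.

There are $\asymp R$ windows with $k\in[R,2R]$, and each has $\mu[G_k]\asymp\mu[H_k]\asymp1/L$. Replace the sample size by a Poisson variable with mean $L$. The windows then contain witnesses independently, each with probability $L\mu[G_k]e^{-L\mu[H_k]}\gtrsim1$. The Poisson variable equals $L$ with probability $\gtrsim L^{-1/2}$. Conditioning on this event shows that a sample of size $L$ has no witness with probability $\lesssim L^{1/2}e^{-\kappa R}$, for some $\kappa>0$. This is summable in $L$.

*Step 2 (edges act simultaneously with positive probability).* Let $F_1,\dots,F_n$ be edges not containing $0$, not necessarily distinct, and let $\gamma_{F_i}(x_i)>\delta$. Apply Proposition 3.1(ii) with a common $n_0$, obtaining sets $G^i_k$. We show that, with probability $\gtrsim1$ for large $L$, there is a witness for every $i$.

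Let $G^i$ be the union of the $G^i_k$ with $k\in[iR,(i+1)R)$. Then $\mu[G^i]\asymp R\cdot R^{-a-2}=1/L$. Choose an index $k_i$ in each of these ranges. Consider the event that each $G^i_{k_i}$ contains a witness and that no further sample point lies in $\bigcup_iG^i$. Its probability is
$$\frac{L!}{(L-n)!}\ \big(1-O(1/L)\big)^{L-n}\ \prod_{i=1}^n\mu[G^i_{k_i}].$$
Different choices of the $k_i$ give disjoint events. Their probabilities sum to $\gtrsim L^n\prod_i\mu[G^i]\gtrsim1$.

*Step 3 (with positive probability no edge acts).* Let $\delta'>\rho^0(x)$. We show that $\mathbb P[\rho_L(x)\le\delta']\gtrsim1$ for large $L$.

Use the random walks with $\delta=\rho^0(x)$ and $2\varepsilon=\delta'-\delta$, and write $A_i^\pm:=A^\pm(i\varepsilon)$. No vertex contributes to the sum in (10). Moreover, $A_i^-$ meets $A_j^+$ only for bounded $|i-j|$. Hence there are constants $\kappa_1,\kappa_2>0$ and $i_0\ge16\kappa_1/\kappa_2$ such that
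$$\mu[A_i^+]\le\kappa_1i^{-a-2},\qquad\mu\Big[A_i^-\setminus\bigcup_jA_j^+\Big]\ge\kappa_2i^{-a-1}\qquad\forall i\ge i_0.$$
Fix $\vartheta>0$ with $32\kappa_1\kappa_2^{-2}\vartheta^{a+1}\le\frac12$. The set $Y:=\bigcup_{i>\vartheta R}A_i^+$ has measure $O(1/L)$. So the event $\mathcal E$ that no sample point lies in $Y$ has probability $\gtrsim1$. On $\mathcal E$ we have $S_L(i\varepsilon)\le0$ for all $i>\vartheta R$.

Given $\mathcal E$, the sample points are independent with distribution $\mu[\,\cdot\mid\mathbb R^s\setminus Y]$. For $i\ge i_0$ and large $L$, the $i$-th walk then steps up with probability at most $2\kappa_1i^{-a-2}$, and down with probability at least $\kappa_2i^{-a-1}$. Put $\chi:=\kappa_2i/(8\kappa_1)\ge2$. Markov's inequality for $\chi^{S_L(i\varepsilon)}$ gives
$$\mathbb P[S_L(i\varepsilon)\ge1\mid\mathcal E]\le\frac1\chi\exp\Big(L\big(2\chi\kappa_1i^{-a-2}-\tfrac12\kappa_2i^{-a-1}\big)\Big)=\frac1\chi\exp\Big(-\frac{\kappa_2L}{4i^{a+1}}\Big)\le\frac{32\kappa_1i^a}{\kappa_2^2L}.$$
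By the choice of $\vartheta$, the sum over $i_0\le i\le\vartheta R$ is at most $\frac12$. The finitely many walks with $i<i_0$ have negative drift, by (9) and (A3). Thus all walks are nonpositive at time $L$ with probability at least $\frac12\mathbb P[\mathcal E]-o(1)$, and (11) gives the claim.

*Step 4 (conclusion).* The events of Steps 2 and 3 are symmetric in $z_1,\dots,z_L$, and their probabilities stay away from zero. Each therefore occurs for infinitely many $L$ with positive probability. By the Hewitt–Savage zero-one law, this probability is one. Proposition 3.1(i) and Steps 1 and 3 now give the first identity in (12).

Let $v<\varphi^j(\delta)$ be real. Every point of the compact set $\{x\in X:g(x)\le v\}$ has $\rho^j(x)>\delta$. So finitely many neighbourhoods from Proposition 3.1, involving only faces of dimension at most $j$, cover this set. For $j=0$, Proposition 3.1(i) and Step 1 give $\varphi_L(\delta)\ge v$ for all large $L$. For $j=1$, adding Step 2 gives $\varphi_L(\delta)\ge v$ infinitely often.

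Conversely, let $v>\varphi^j(\delta)$. By continuity, there is $x\in X$ with $g(x)<v$ and $\rho^j(x)<\delta$. By (12), this $x$ is feasible for the sampled model infinitely often if $j=0$, and eventually if $j=1$. This proves (13).

The argument applies unchanged along any deterministic subsequence of sample sizes. If $\varphi^0(\delta)<\varphi^1(\delta)$, then no subsequence converges almost surely, which excludes convergence in probability. □

Without integer variables the two limits coincide. For positive costs, they no longer depend on the distribution.

**Corollary 3.6** *Assume (A1), (P), $\bar m=0$ and $q>0$. For all but countably many $\delta$, the values $\varphi_L(\delta)$ converge almost surely to*
$$\inf\{g(x):\ x\in X,\ f(x,t)\le f(\hat x,t)+\delta\ \ \forall t\in\mathbb R^s\}.$$

**Proof:** The origin is interior to $D$, and (A3) holds by Proposition 2.3. We have $\Phi=\sigma$, and $\Phi_F(t)=\max_{u\in F}u^\top t$ by linear programming duality. Subadditivity gives
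$$\rho(x)\le\sup_t\big(f(x,t)-\Phi(t)\big)=c^\top x+\sigma(-Tx).$$
The right-hand side is the largest of all $\gamma_F(x)$ and is attained at a vertex. It therefore equals both $\rho^0(x)$ and $\rho^1(x)$, and (13) applies. □

**Remark 3.7 (About the assumptions.)** The inequalities "$\ge$" in Proposition 3.3, (12) and (13) were proved without (A3). They thus also hold for recourse with lattice-valued costs, where (A3) fails. We do not claim equality in that case. Under (H) without (P), we have determined only the upper limit of $\rho_L(x)$.

## 4 The Number of Benchmark Scenarios

The algorithm of [8] is designed for a number $K$ of benchmark scenarios that is much smaller than $L$, because $K$ is the dimension of its Lagrangean dual. We now show that there is also a statistical reason for this regime.

For $K\le L$ and $k=1,\dots,K$, put $l_k:=\lceil kL/K\rceil$ and $d_k:=V_{(l_k)}+\delta$. Require only that at most $l_k-1$ scenarios cost more than $d_k$. As in [8, Proposition 3.1], for a sufficiently large constant $\mathsf M$ this is the program
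$$\varphi_{L,K}(\delta):=\min\left\{g(x):\ \begin{aligned}&c^\top x+q^\top y_{lk}-d_k\le\mathsf M\theta_{lk},\quad Tx+Wy_{lk}=z_l&&\forall l,k\\&\textstyle\sum_{l=1}^L\theta_{lk}\le l_k-1&&\forall k\\&x\in X,\quad y_{lk}\in\mathbb Z_+^{\bar m}\times\mathbb R_+^{m'},\quad\theta_{lk}\in\{0,1\}&&\forall l,k\end{aligned}\right\}. \tag{14}$$
A decision $x\in X$ is feasible exactly if
$$\rho_{L,K}(x):=\max_{k\le K}\big(U_{(l_k)}(x)-V_{(l_k)}\big)\le\delta.$$
For $K=L$ this is the model of Section 3. For smaller $K$, the $l_1-1$ largest costs are unconstrained.

**Proposition 4.1** *Assume (A1)–(A3) and (P), and let $K=K(L)\to\infty$.*

*(i) If $K=o(L^{a/(a+1)})$, then $\rho_{L,K}(x)\to\rho(x)$ in probability for every $x$. Moreover, $\varphi_{L,K}(\delta)\to\varphi(\delta)$ in probability at every continuity point of $\varphi$.*

*(ii) Otherwise, $\limsup_L\mathbb P[\rho_{L,K}(x)>\delta]>0$ whenever $\delta<\rho^0(x)$. In particular, $\rho_{L,K}(x)$ does not converge in probability to $\rho(x)$ at any $x$ with $\rho^0(x)>\rho(x)$.*

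**Proof:** Since $K\to\infty$, every block of $\kappa L$ consecutive ranks eventually contains some $l_k$. By Proposition 3.1(i), a point with $\rho(x)>\delta$ thus has a neighbourhood on which almost surely $\rho_{L,K}>\delta$ for all large $L$.

To handle ties, give each $z_j$ the label
$$\tau_j:=\mu[\Phi>\Phi(z_j)]+\xi_j\,\mu[\Phi=\Phi(z_j)],$$
where the $\xi_j$ are uniform on $(0,1)$ and independent of each other and of the sample. The labels are independent and uniform on $(0,1)$. The point with the $l$-th smallest label $\tau_{(l)}$ has cost $V_{(l)}$. Again put $R:=L^{1/(a+1)}$. The hypothesis of (i) says that $L/(KR)\to\infty$.

(i) Use the sets $A^\pm$ with $\delta=\rho(x)$ and any $\varepsilon>0$. By (10), there are $\kappa\in(0,\frac14)$ and $\eta_0$ such that $\mu[\Phi\ge\eta_0]\le\kappa$ and
$$p^+(\eta)\le(1-4\kappa)\,p^-(\eta),\qquad p^-(\eta)\gtrsim\eta^{-a-1}\qquad\forall\eta\ge\eta_0.$$
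The ranks with $V_{(l)}\le\eta_0$ involve only finitely many walks in (11). Almost surely for large $L$, all of them satisfy $U_{(l)}(x)\le V_{(l)}+\delta+2\varepsilon$.

For the other ranks, we first note that, by Chernoff's bounds for the binomial distribution, the inequalities
$$l/2\le L\tau_{(l)}\le(l-1)/(1-\kappa) \tag{15}$$
fail with probability exponentially small in $l$. As $l_1\to\infty$, they hold for all $l\ge l_1$ with probability tending to one.

Fix $l\ge l_1$ and condition on the point of rank $l$ and its label $\tau$. Suppose that (15) holds and that $\eta:=V_{(l)}>\eta_0$. Then $\tau\le\mu[\Phi\ge\eta]\le\kappa$. The $l-1$ points with smaller labels and the $L-l$ points with larger labels are independent samples from the two corresponding conditional distributions.

Let $Z^-$ count the points of the first group in $A^-(\eta)$, and $Z^+$ those of the second group in $A^+(\eta)$. Every point with $\Phi>\eta$ has a label below $\tau$. So $Z^-$ and $Z^+$ are independent binomial variables with
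$$\mathbb EZ^-=\frac{(l-1)p^-(\eta)}\tau\ge(1-\kappa)Lp^-(\eta),\qquad\mathbb EZ^+\le\frac{Lp^+(\eta)}{1-\tau}\le(1-3\kappa)Lp^-(\eta).$$
At most $(l-1-Z^-)+1+Z^+$ values $f(x,z_j)$ exceed $\eta+\delta+\varepsilon$. Thus $U_{(l)}(x)>\eta+\delta+\varepsilon$ forces $Z^+\ge Z^-$. By Markov's inequality, the conditional probability of this event is at most
$$\inf_{\chi\ge1}\exp\big((\chi-1)\mathbb EZ^++(\chi^{-1}-1)\mathbb EZ^-\big)=\exp\Big(-\big(\sqrt{\mathbb EZ^-}-\sqrt{\mathbb EZ^+}\big)^2\Big)\le\exp\big(-\kappa^2Lp^-(\eta)\big).$$
From $l/(2L)\le\tau\lesssim\eta^{-a}$ we obtain $Lp^-(\eta)\gtrsim(l/R)^{1+1/a}$. Summing over $l=l_1,\dots,l_K$ gives, for some $\kappa'>0$, the bound
$$\sum_{k\ge1}\exp\Big(-\kappa'\Big(\frac{kL}{KR}\Big)^{1+1/a}\Big)\longrightarrow0.$$
So $\rho_{L,K}(x)\le\rho(x)+2\varepsilon$ with probability tending to one. Together with the first paragraph, this proves the convergence of $\rho_{L,K}(x)$. The statement on optimal values follows by the covering and continuity arguments of Step 4 in the proof of Proposition 3.5.

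(ii) By the first paragraph, we may assume $\delta<\gamma_F(x)$ for a nonzero vertex $F$. Along a subsequence we have $l:=l_1\lesssim R$. Take the windows of Proposition 3.1(ii) and put $\pi_k:=\mu[\Phi>k+n_0/2]$. The events $\mathcal E_k$ that $H_k$ contains a witness of rank $l$ are disjoint, and each implies $\rho_{L,K}(x)>\delta$. We have
$$\mathbb P[\mathcal E_k]=L\binom{L-1}{l-1}\mu[G_k]\,\pi_k^{l-1}\big(1-\pi_k-\mu[H_k]\big)^{L-l}.$$
The beta density of $\tau_{(l)}$ gives
$$\mathbb P\big[\pi_k\le\tau_{(l)}\le\pi_k+\mu[H_k]\big]\le L\binom{L-1}{l-1}\mu[H_k]\big(\pi_k+\mu[H_k]\big)^{l-1}(1-\pi_k)^{L-l}.$$
Here $\mu[G_k]\asymp\mu[H_k]\asymp k^{-a-1}$ and $\pi_k\asymp k^{-a}$. The ratio of the second expression to the first is therefore $\lesssim\exp(O(l/k+Lk^{-a-1}))$. For any fixed $\vartheta>0$, it is bounded on $k\ge\vartheta R$.

The intervals $[\pi_k,\pi_k+\mu[H_k]]$ with $k\ge\vartheta R$ cover an interval $(0,\bar\tau]$ with $\bar\tau\asymp(\vartheta R)^{-a}$. Since $\mathbb E\tau_{(l)}=l/(L+1)\lesssim R^{-a}$, a small fixed $\vartheta$ gives $\mathbb P[\tau_{(l)}\le\bar\tau]\ge\frac12$ for large $L$. Hence $\sum_k\mathbb P[\mathcal E_k]\gtrsim1$ along the subsequence. □

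## 5 Examples

### 5.1 Balancing in Batches

An imbalance of either sign can be settled by batches $\pm2$ at cost $2$ each, by batches $\pm3$ at cost $4$ each, and continuously at cost $6$ per unit. Let $\phi$ be the value function. Its dual polytope is $[-1,1]$.

An imbalance of $1$ needs either a full continuous unit, or a batch of size $3$ and a further batch. So $\phi(1)=6$. In the two vertex relaxations, batches of size $2$ have reduced cost $0$. The cheapest way to correct the parity is then one batch of size $3$, at reduced cost $1$. Hence $\phi_{\{1\}}(1)=2$ and $\phi_{\{-1\}}(1)=0$.

Take $s\ge2$ such rows, so that $\Phi(t)=\sum_i\phi(t_i)$ and $D=[-1,1]^s$. Let $\mathbf 1$ be the all-ones vector, and put
$$X=\{0,1\},\qquad g(x)=-x,\qquad c=0,\qquad T=-\mathbf 1,\qquad z=\zeta-\tfrac12\mathbf 1,$$
where $\zeta$ has a positive density that is symmetric about $0$. As $\Phi$ is even, $f(0,z)$ and $f(1,z)$ have the same distribution, and so $\rho(1)=0$. For every $\delta>0$, the decision $x=1$ is optimal in (2), and it satisfies the dominance inequality strictly at every threshold $\eta>0$.

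The largest value of $\gamma_F(1)$ over the faces of dimension $j$ is $2s+4j$. Therefore
$$\rho(1)=0,\qquad\rho^0(1)=2s,\qquad\rho^1(1)=2s+4.$$
The function $\Phi$ is Lipschitz continuous, and (A3) holds under (H) by Proposition 2.3. Corollary 3.4 and Proposition 3.5 give Table 1.

| Allowance | Model (2) | Sampled, Gaussian $\zeta$ | Sampled, multivariate Student $\zeta$ |
|---|---|---|---|
| $0<\delta<2s$ | $1$ | eventually $1$ | eventually $0$ |
| $2s<\delta<2s+4$ | $1$ | eventually $1$ | $0$ and $1$, each infinitely often |
| $\delta>2s+4$ | $1$ | eventually $1$ | eventually $1$ |

Table 1: Almost sure behaviour of the optimal decision

Let the Student distribution have $a$ degrees of freedom, and let $0<\delta<2s$ and $K\to\infty$. By Proposition 4.1, the program (14) returns $x=1$ with probability tending to one if and only if $K=o(L^{a/(a+1)})$.

Faces of higher dimension can matter when (P) fails. Let $\zeta$ have independent Student components, each with $a$ degrees of freedom. The normal cone of a facet $F$ is a coordinate half-axis, so $h_F(k)\asymp k^{-a-1}$. On the shell $\{k<\|t\|_1\le k+1\}$, some coordinate has modulus at least $k/s$. Given the other coordinates, it ranges over a set of length at most $2$. Hence $h(k)\lesssim k^{-a-1}$, and all facets are recurrent. Proposition 3.3 gives $\limsup_L\rho_L(1)=6s-4$ almost surely.

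### 5.2 Discontinuous Costs with Gaussian Data

Lipschitz continuity cannot be omitted from Corollary 3.4. Let $\psi(v):=\lceil v\rceil-v$ and
$$\Phi(t)=\max\{0,\lceil t_1\rceil\}+\psi(t_2).$$
This is the value function of $\min\{y_1+y_5:\ y_1-y_4=t_1,\ y_2-y_3-y_5=t_2,\ y\in\mathbb Z_+^3\times\mathbb R_+^2\}$, which satisfies (A1) and (A2). Let $z$ be standard Gaussian in $\mathbb R^2$, $c=0$, $T=(0,-1)^\top$ and $0<x<1$.

Along the sample, the first summand of $\Phi$ sets infinitely many strict records. Since $0\le\psi<1$, a record point has rank one under both $x$ and $\hat x=0$ when it arrives. The second coordinates of the record points are independent Gaussians, so infinitely many of them satisfy $\psi<x$. At such a point the cost difference is $1-x$, which is its largest possible value. Hence $\limsup_L\rho_L(x)=1-x$ almost surely.

On the other hand, for a standard normal $v$, the density of $\psi(v+x)$ on $[0,1)$ is bounded away from zero and converges uniformly as $x\downarrow0$. Its quantile function therefore converges uniformly to that of $\psi(v)$. Adding an independent summand preserves dominance, so $\limsup_{x\downarrow0}\rho(x)\le0$. Thus $\rho(x)<\limsup_L\rho_L(x)$ almost surely, for every sufficiently small $x>0$.
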